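\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}

\begin{document}

\title{Polynomial and exponential control times for XYZ spin chains\\ coupled at one end to a quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

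\begin{abstract}
An endpoint of a path is a zero forcing set, and a uniform chain of $n$ spins with nonzero couplings $J_1,J_2,J_3$ can be controlled from that endpoint. We determine when this can be done in polynomial time, for a controller that acts instantaneously on the end spin and on a quantum memory. If the largest of $|J_1|,|J_2|,|J_3|$ is attained at least twice, as in the Heisenberg chain, an explicit protocol implements any unitary of the chain with error $\varepsilon$ in time polynomial in $n/\varepsilon$. For all other couplings, every protocol that flips all the spins takes time exponential in $n$. For XXZ chains it follows that the $2^n$-dimensional quantum system can be controlled in polynomial time in this sense exactly when the associated $n$-dimensional linear system is at inverse polynomial distance from uncontrollability.
\end{abstract}

\section{Introduction}\label{sintro}

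Graph theoretic and Lie algebraic tests tell us whether a quantum network can be controlled from a few of its vertices. They do not tell us how long this takes. For a network of $n$ spins the state space has dimension $2^n$, so a positive answer is of little use unless the time is much smaller than the dimension. In this paper we settle the question for uniform XYZ chains that are coupled at one end to a quantum memory. We first recall the relevant tests and the control model, and then describe the results.

\subsection{Background}

Burgarth, D'Alessandro, Hogben, Severini and Young \cite{BDHSY} considered a single particle on a connected graph. Its Hamiltonian is a real symmetric matrix $A$ with off-diagonal entries of one sign, and the potential can be varied on a set $S$ of vertices. They proved that this quantum system is controllable if and only if the linear system with matrix $A$ and inputs at $S$ satisfies the Kalman condition, and that both hold when $S$ is a zero forcing set. They asked how much further the analogy with linear systems can be taken.

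Zero forcing entered quantum control through networks of spins \cite{BG,BBBG}. The basic example is the path on the vertices $1,\dots,n$ with $S=\{1\}$ and the \emph{XYZ Hamiltonian}
\begin{equation}\label{xyz}
H=\sum_{x=1}^{n-1}\left(J_1\sigma^1_x\sigma^1_{x+1}+J_2\sigma^2_x\sigma^2_{x+1}+J_3\sigma^3_x\sigma^3_{x+1}\right)
\end{equation}
on $(\C^2)^{\otimes n}$. Here $\sigma^j_x$ are the Pauli matrices of spin $x$ and $J\in\R^3$ is nonzero. The case $J_1=J_2$ is the \emph{XXZ chain} and the case $J_1=J_2=J_3$ is the \emph{Heisenberg chain}. If $J_1J_2J_3\neq0$, fields applied to spin $1$ generate all unitaries up to a phase \cite{BBBG,WBS}.

We use the control model of Burgarth and Giovannetti \cite{BG}, in which spin $1$ is an interface between the chain and a finite dimensional quantum memory. A \emph{protocol} of duration $t$ consists of an initial unit vector $\chi$ of the memory and a unitary
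\begin{equation}\label{protocol}
U=V_ke^{-it_kH}V_{k-1}\cdots V_1e^{-it_1H}V_0,\qquad t_j\ge0,\quad \textstyle\sum_j t_j=t,
\end{equation}
where the unitaries $V_j$ act only on spin $1$ and the memory. The protocol \emph{implements $W\in U(2^n)$ with error $\varepsilon$} if
\[
\|U(\psi\otimes\chi)-W\psi\otimes\chi\|\le\varepsilon\quad\text{for every unit vector }\psi\in(\C^2)^{\otimes n}.
\]
The \emph{control time} $T_n(\varepsilon)$ is the infimum of the $t$ such that every $W$ can be implemented with error $\varepsilon$ and duration at most $t$. It was shown in \cite{BG} that cooling a network to a pure state through $S$ moves its state into the memory, and that zero forcing guarantees that the cooling converges for couplings of XXZ type. The rate is expressed there through an eigenvalue of an exponentially large map, and its dependence on $n$ is not estimated.

The efficiency of such interfaces was raised as an open problem by Lloyd, Landahl and Slotine \cite{LLS}. Efficient schemes, some of which need no memory, have been given for specially designed Hamiltonians \cite{Kay} and for chains that reduce to free fermions \cite{KPR,BMM}. These reductions are not available when $J_1J_2J_3\ne0$. For the XXZ chain with loss at one end, Bu\v{c}a, Booker, Medenjak and Jaksch \cite{BBMJ} used numerics and particular Bethe ansatz solutions to find a relaxation rate that changes from polynomially to exponentially small at the Heisenberg point. This does not bound the relaxation time for all initial states, and it does not rule out a faster protocol of another kind. Lower bounds for arbitrary controls can be derived from approximate symmetries \cite{BBZ,WB}. For one particle on a path they give a bound of order $n^2$.

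\subsection{Contribution of the paper and physical motivation}

Our main result is the following dichotomy for the chains (\ref{xyz}), valid for $0<\varepsilon\le1$, with constants $C,c>0$ that depend only on $J$:
\[
\begin{array}{ll}
T_n(\varepsilon)\le (n/\varepsilon)^C & \text{if $\max_j|J_j|$ is attained at least twice (Theorem \ref{poly}),}\\[1mm]
T_n(\varepsilon)\ge e^{cn}\text{ for large $n$} & \text{if $\max_j|J_j|$ is attained only once (Theorem \ref{expo}).}
\end{array}
\]
In the first case an arbitrary unknown state of the $n$ interacting spins is read out through spin $1$, and written back, in polynomial time. The protocol is explicit, and it uses polynomially many gates besides one application of the target in the memory. In the second case the hard target is just a flip of all the spins. The lower bound holds for any memory, and hence also for control by classical fields. The upper bound does use the memory, and its exponent is large.

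For XXZ chains the states with one excitation carry an $n\times n$ matrix of the type studied in \cite{BDHSY}. We deduce that the whole chain can be controlled in polynomial time if and only if the corresponding linear system satisfies the Kalman condition with an inverse polynomial margin (Corollary \ref{equiv}). For this family, then, the equivalence between linear and quantum controllability extends to many particles and to efficiency.

Physically, the danger for the upper bound is that excitations bind to one another, or to the far end, and stay away from spin $1$ for a long time. We cool spin $1$ to a small but nonzero excitation probability, so that it occasionally sends a particle along the chain to disturb such a state. The proof uses a fixed number of commutator identities. This matters because the usual forcing argument moves one vertex at a time and loses a factor at each of its $n$ steps. The Bethe ansatz is not used.

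The obstruction behind the lower bound is the strong zero mode of Fendley \cite{Fendley}, an almost conserved observable at the far end. The estimates of it that we know, such as those in \cite{GE,MM}, are in the normalized Hilbert--Schmidt norm and so describe typical states. A controller can steer the chain into atypical states. We therefore need, and prove, an estimate in operator norm, and it holds all the way to the threshold.

Section \ref{sprelim} collects the algebraic identities. Section \ref{sstat} shows that a state which is almost stationary under cooling is almost empty, and Section \ref{spoly} derives the upper bound from this. The lower bound is proved in Section \ref{sexp}, independently of the earlier sections. Section \ref{slin} makes the comparison with linear systems, and Section \ref{send} concludes.

\section{Spin chain terminology and preliminary results}\label{sprelim}

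Throughout, $n\ge3$. The letters $C,c$ denote positive constants that depend only on the couplings and may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, none of them normalized, and $\ip XY=\tr X^*Y$.

Conjugating $H$ by a product of one-spin unitaries does not change $T_n$. In this way we can permute the $J_j$ cyclically. We can also change the signs of any two of them, by applying a Pauli matrix at the even vertices. Suppose that $\max_j|J_j|$ is attained at least twice. After rescaling time and adding a constant, we may then assume that
\begin{equation}\label{xxz}
H=\sum_{x=1}^{n-1}h_x,\qquad h_x=\Delta(p_x-p_{x+1})^2-a_x^*a_{x+1}-a_{x+1}^*a_x,
\end{equation}
with $|\Delta|\le1$. Here $a_x=\ket0\langle1|$ on spin $x$ and $p_x=a_x^*a_x$, and (\ref{xxz}) corresponds to $J=-\frac12(1,1,\Delta)$. We keep this normalization until the end of Section \ref{spoly}. Put
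\[
z_x=1-2p_x,\qquad N=\sum_xp_x,\qquad P=1-p_1,\qquad B=\sum_{x=1}^{n-1}x\,h_x,\qquad \Omega=\ket{0\cdots0}.
\]
Then $[H,N]=0$ and $\|H\|\le2n$. The operator $B$ is the boost operator of the chain \cite{Thacker}.

In the next three lemmas $\Delta=\cos\gamma$ with $0<\gamma<\pi$, and we write $s=\sin\gamma$ and $q=e^{i\gamma}$. The first lemma relates the two ends of the chain. Prosen \cite{Prosen} constructed an operator whose commutator with $H$ is a multiple of $p_1-p_n$. What we need in addition is a bound in operator norm, which we obtain by building the operator from unitaries. The telescoping argument goes back to Sutherland \cite{Suth}.

\begin{lem}\label{far}
There is an operator $Y$ with $\|Y\|\le n$ and $P[H,Y]P=-2s\,Pp_n$.
\end{lem}

\begin{proof}
Adjoin the space $\ell^2(\mathbb Z)$, with $\kappa\ket k=k\ket k$ and $S\ket k=\ket{k+1}$. For $\alpha\in\R$ let
\[
\theta_x=\alpha+\gamma(\kappa+p_x),\quad K_x=Sa_x-S^*a_x^*,\quad L_x=\cos\theta_x+K_x\sin\theta_x,\quad \tilde L_x=z_x\sin\theta_x .
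\]
The operator $K_x$ is skew-Hermitian, has square $-1$, commutes with $\theta_x$ and anticommutes with $z_x$. In particular $L_x$ is unitary. We claim that
\begin{equation}\label{suth1}
[h_x,L_{x+1}L_x]=s\,(\tilde L_{x+1}L_x-L_{x+1}\tilde L_x).
\end{equation}
All the terms preserve $\kappa+p_x+p_{x+1}$. Fix its value $k$. Let $\cc,\sn$ be the cosine and sine of $\alpha+\gamma k$, and let $\cc',\sn'$ be those of $\alpha+\gamma(k-1)$. In the basis $00,10,01,11$ of the spins $x,x+1$,
\[
L_{x+1}L_x=\begin{bmatrix}\cc^2&\sn\cc&\sn\cc'&\sn\sn'\\-\sn\cc'&\cc\cc'&-\sn'^2&\sn'\cc'\\-\sn\cc&-\sn^2&\cc\cc'&\sn'\cc\\\sn\sn'&-\sn'\cc&-\sn'\cc'&\cc'^2\end{bmatrix},\qquad
\tilde L_{x+1}L_x-L_{x+1}\tilde L_x=\begin{bmatrix}0&\sn^2&-\sn\sn'&0\\-\sn\sn'&\mathsf d&0&\sn'^2\\\sn^2&0&-\mathsf d&-\sn\sn'\\0&-\sn\sn'&\sn'^2&0\end{bmatrix},
\]
where $\mathsf d=\sn\cc'+\sn'\cc$. Now (\ref{suth1}) follows from $\cc'-\Delta\cc=s\sn$, $\Delta\cc'-\cc=s\sn'$ and $\sn^2-\sn'^2=s\mathsf d$.

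Let $\TT=L_n\cdots L_1$. Summing (\ref{suth1}) over $x$ gives
\[
\TT^{-1}(H-M)\TT=H-M',\qquad M=s\tilde L_nL_n^{-1},\quad M'=sL_1^{-1}\tilde L_1 .
\]
We differentiate with respect to $\alpha$. Since $\dot L_x=K_xL_x$, the operator $\hat Y=\TT^{-1}\dot\TT$ has norm at most $n$. The derivative of $L_x^{-1}\sin\theta_x$ is $L_x^{-2}$, so $\dot M=sL_nz_nL_n^{-1}$ and $\dot M'=sL_1^{-2}z_1$. Therefore
\[
[H-M',\hat Y]=\TT^{-1}\dot M\TT-\dot M'=s\,(z_n-L_1^{-2}z_1).
\]
Set $\alpha=0$ and compress this identity to the subspace $\kappa=p_1=0$. There $\theta_1=0$, so $M'$ and its adjoint vanish on the subspace, and $L_1$ and $z_1$ act on it as the identity. The lemma follows with $Y=\langle0|\hat Y\ket0$.
\end{proof}

Next let $Z_x=\sum_{y>x}z_y$ for $0\le x\le n$, and define
\[
\phi_x^\pm=q^{\pm Z_x}a_x,\qquad \Phi_\pm=\sum_{x=1}^n\phi_x^\pm,\qquad\Psi=\Phi_++\Phi_- .
\]
Note that $\phi_n^\pm=a_n$. Up to normalization, the $\Phi_\pm$ are the quantum group generators of Pasquier and Saleur \cite{PS}. We include the verification of their standard relations in order to fix the signs.

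\begin{lem}\label{rel}
Let $f(z)=q^{z-1}\sin(\gamma z)/s$.
\begin{enumerate}
\item[(a)] If $x<y$ and $\phi\in\{\phi_y^+,\phi_y^-\}$, then $\phi_x^\pm\phi=q^{\pm2}\phi\phi_x^\pm$ and $\phi_x^\pm\phi^*=q^{\mp2}\phi^*\phi_x^\pm$.
\item[(b)] $\Phi_+\Phi_-=q^2\Phi_-\Phi_+$ and $\Phi_+\Phi_-^*=q^{-2}\Phi_-^*\Phi_++f(Z_0)$.
\item[(c)] $[H,\Phi_\pm]=\mp is(\phi_1^\pm-a_n)$, \ $[B,\Phi_\pm]=\mp is(\Phi_\pm-na_n)$, \ and $[H,\Psi]=2s\sin(\gamma Z_1)\,a_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $q^{z_y}a_y=q^2a_yq^{z_y}$. In (b), the terms with two different indices agree by (a). The terms with equal indices vanish in the first identity. In the second they contribute
\[
\sum_xq^{2Z_x}(1-p_x-q^{-2}p_x)=\sum_x\frac{q^{2Z_{x-1}}-q^{2Z_x}}{q^2-1}=f(Z_0).
\]
For (c), note that $h_x$ commutes with $\phi_y^\pm$ when $y\ne x,x+1$. Apart from the common factor $q^{Z_{x+1}}$, the operator $\phi_x^++\phi_{x+1}^+$ acts by
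\[
\ket{10}\mapsto q\ket{00},\qquad\ket{01}\mapsto\ket{00},\qquad\ket{11}\mapsto q^{-1}\ket{01}+\ket{10}.
\]
Using $q^{\pm1}-\Delta=\pm is$ we get $[h_x,\Phi_+]=-is(\phi_x^+-\phi_{x+1}^+)$. The formula for $\Phi_-$ is the complex conjugate. Summing over $x$, with weights $1$ or $x$, gives (c).
\end{proof}

The next lemma says that these operators are themselves commutators with $H$ as long as the ends are empty.

\begin{lem}\label{cubic}
Let $\omega=4\sin\gamma\sin2\gamma$ and $P'=(1-p_1)(1-p_n)$. Then
\[
P'[H,\Phi_\pm^2\Phi_\pm^*]P'=\omega\,P'\Phi_\pm P',\qquad P[H,\Psi^2\Psi^*]P=\omega\,P\Psi P .
\]
\end{lem}

\begin{proof}
By complex conjugation it is enough to treat $\Phi=\Phi_+$ in the first identity. Write $\Phi=\phi_1+\Phi_0+\phi_n$ and $D=\phi_1-\phi_n$. By Lemma \ref{rel}(c),
\[
[H,\Phi^2\Phi^*]=-is\,(D\Phi\Phi^*+\Phi D\Phi^*+\Phi^2D^*).
\]
The only monomials that survive compression by $P'$ are $\phi_e\Phi_0\phi_e^*$ and $\Phi_0\phi_e\phi_e^*$ with $e\in\{1,n\}$. Inside the parentheses they have coefficient $2$ for $e=1$ and $-2$ for $e=n$. By Lemma \ref{rel}(a) the total is
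\[
-2is\big((1+q^2)-(1+q^{-2})\big)\Phi_0P'=\omega\,P'\Phi P'.
\]

For the second identity write $\Psi=\Psi_0+ua_1$, where $u=2\cos(\gamma Z_1)$ and $\Psi_0$ does not act on spin $1$. With $v=2s\sin(\gamma Z_1)$ we have $[H,\Psi]=va_1$ and $[H,\Psi^*]=-va_1^*$. The compression is
\[
\big(v\Psi_0u+\Psi_0vu-(u\Psi_0+\Psi_0u)v\big)P=(v\Psi_0u-u\Psi_0v)P .
\]
This equals $\omega\Psi_0P$, because $\Psi_0$ raises $Z_1$ by $2$.
\end{proof}

The constant $\omega$ vanishes at the Heisenberg point. There we use a sum of squares instead. Let $u_x:(\C^2)^{\otimes n}\to(\C^2)^{\otimes(n-2)}$ be the map that applies $\langle01|-\langle10|$ to the spins $x,x+1$ and keeps the other spins in their order.

\begin{lem}\label{sos}
Let $\Delta=1$. Put $j_x=[h_x,h_{x+1}]$, $Q=\sum_{x=1}^{n-2}j_x$ and $Q'=\sum_{x=1}^{n-2}xj_x$. Then $h_x=u_x^*u_x$, $[H,B]=Q$, $[H,Q]=2(h_{n-1}-h_1)$, and
\begin{equation}\label{sosid}
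\sum_{x=1}^{n-2}(u_x-u_{x+1})^*(u_x-u_{x+1})=-[H,Q']-\tfrac12[B,Q]+(3n-4)h_{n-1}-2h_1 .
\end{equation}
\end{lem}

\begin{proof}
The first two identities are immediate from the definitions, and so are $u_xu_x^*=2$ and $u_xu_{x+1}^*=-1$. Hence $h_x^2=2h_x$ and $h_xh_{x\pm1}h_x=h_x$. Put $m_x=h_xh_{x+1}+h_{x+1}h_x$. Put $t_x=[h_{x-1},j_x]$ for $2\le x\le n-2$, and $t_1=t_{n-1}=0$. The only terms of $H$ that fail to commute with $j_x$ give
\[
[h_{x-1},j_x]=t_x,\quad[h_x,j_x]=2m_x-2h_x,\quad[h_{x+1},j_x]=2h_{x+1}-2m_x,\quad[h_{x+2},j_x]=-t_{x+1}.
\]
Summing, we obtain the formula for $[H,Q]$, together with
\[
[H,Q']=2(n-1)h_{n-1}-2H+\sum t_x,\qquad \tfrac12[B,Q]=(n-1)h_{n-1}-h_1-\sum t_x-\sum m_x .
\]
The left side of (\ref{sosid}) is $\sum_x(h_x+h_{x+1}+m_x)=2H-h_1-h_{n-1}+\sum m_x$, and (\ref{sosid}) follows.
\end{proof}

\section{Almost stationary states}\label{sstat}

The following definition describes the square root of a density matrix that is nearly unchanged both by $H$ and by the cooling of spin $1$.

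\begin{defn}{\rm
Let $0<\eta\le1$. A Hermitian operator $\xi$ on $(\C^2)^{\otimes n}$ with $\|\xi\|_2=1$ is \emph{$\eta$-stationary} if
\[
[N,\xi]=0,\qquad\|[H,\xi]\|_2\le\eta^4,\qquad \xi=\diag(1,\eta)\otimes\xi'
\]
for some operator $\xi'$ on the spins $2,\dots,n$.}
\end{defn}

\begin{prop}\label{rigid}
Let $|\Delta|\le1$. Every $\eta$-stationary $\xi$ satisfies $\tr(N\xi^2)\le n^C\eta^c$.
\end{prop}

\begin{proof}
Write $X\approx X'$ if $\|X-X'\|_2\le n^C\eta^c$, and similarly for numbers. This relation is preserved under multiplication by operators of norm at most $n^C$. Also, $\|X\|_2^2\approx0$ implies $X\approx0$. We apply these rules in succession only a bounded number of times. In sums over vertices the constants are the same for all terms. Since $\tr(N\xi^2)=\sum_x\|a_x\xi\|_2^2$, we must show that $a_x\xi\approx0$ uniformly in $x$. We know that
\begin{equation}\label{twist}
a_1\xi=\eta\,\xi a_1\approx0,
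\end{equation}
and so $P\xi\approx\xi$.

For Hermitian $K$ we have $\ip X{[K,A]\xi}=\ip{[K,X]}{A\xi}-\ip X{A[K,\xi]}$. Hence, whenever $\|A\|$ and $\|X\|_2$ are at most $n^C$,
\begin{equation}\label{rule}
[K,\xi]\approx0\ \text{ and }\ [K,X]\approx0\quad\Longrightarrow\quad\ip X{[K,A]\xi}\approx0 .
\end{equation}
We use this with $K=H$ unless stated otherwise.

\medskip\noindent\emph{Case 1: $0<|\Delta|<1$.} Here $s\ne0$ and $\omega\ne0$. Put $g_\pm=\Phi_\pm\Phi_\pm^*$ and $g=g_++g_-$.

\smallskip\emph{Step 1: $a_n\xi\approx0$ and $\Phi_\pm\xi\approx0$.} By Lemma \ref{far} and (\ref{rule}),
\[
2s\|a_n\xi\|_2^2\approx-\ip{P\xi}{[H,Y]P\xi}\approx-\ip\xi{[H,Y]\xi}\approx0 .
\]
Thus $P'\xi\approx\xi$. Let $X=\Phi_\pm\xi$. Then $P'X\approx X$, because $\Phi_\pm P'=P'\Phi_\pm P'$. Also $[H,X]\approx0$, by Lemma \ref{rel}(c). Lemma \ref{cubic} and (\ref{rule}) now give
\[
\omega\|X\|_2^2\approx\ip X{[H,\Phi_\pm^2\Phi_\pm^*]\xi}\approx0 .
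\]

\smallskip\emph{Step 2: $[g,\xi]\approx0$.} This is the step that uses $\eta>0$, and here we keep track of the powers of $\eta$. Let $X=\Psi\xi-\eta\,\xi\Psi$. The operator $Z_1$ commutes with $\xi$. By (\ref{twist}), the term $2\cos(\gamma Z_1)a_1$ of $\Psi$ therefore contributes nothing to $X$, so $X=\diag(1,\eta)\otimes X'$ for some $X'$. For the same reason $[H,\Psi]\xi=\eta\,\xi[H,\Psi]$, so $\|[H,X]\|_2\le n^C\eta^4$.

Put $\Xi=\xi X^*-\eta X^*\xi$. It has the form $\diag(1,\eta^2)\otimes\Xi'$, and
\[
\tr(\Psi\Xi)=\|X\|_2^2,\qquad\|\Xi-P\Xi P\|_1\le2\eta^2\|X\|_2,\qquad\|[H,\Xi]\|_1\le n^C\eta^4 .
\]
By the second identity of Lemma \ref{cubic},
\[
|\omega|\,\|X\|_2^2\le\big|\tr\big([H,\Psi^2\Psi^*]\,\Xi\big)\big|+n^C\eta^2\|X\|_2\le n^C\big(\eta^4+\eta^2\|X\|_2\big).
\]
Hence $\|X\|_2\le n^C\eta^2$, and
\[
[\Psi\Psi^*,\xi]=\eta^{-1}(X\Psi^*-\Psi X^*)\approx0 .
\]
By Lemma \ref{rel}(b), $\Psi\Psi^*-g$ is the sum of a function of $Z_0$ and the Hermitian operator $q^{-2}\Phi_-^*\Phi_++q^2\Phi_+^*\Phi_-$. The first commutes with $\xi$. The product of the second with $\xi$, in either order, is $\approx0$ by Step 1. So $[g,\xi]\approx0$.

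\smallskip\emph{Step 3: $[g_+,g_-]\xi\approx0$.} Use Lemma \ref{rel}(b), its adjoint, and the fact that $\Phi_+$ raises $Z_0$ by $2$:
\begin{align*}
(\Phi_+\Phi_-)(\Phi_+\Phi_-)^*&=q^{-2}\,\Phi_+(\Phi_-\Phi_+^*)\Phi_-^*\\
&=g_+g_-+q^{-2}f(Z_0-2)^*\big(f(Z_0)+q^{-2}\Phi_-^*\Phi_+\big).
\end{align*}
The left side is Hermitian. So is $q^{-2}f(Z_0-2)^*f(Z_0)$, by the formula for $f$. Subtracting the adjoint equation, we find that $[g_+,g_-]$ is the sum of a term ending in $\Phi_+$ and a term ending in $\Phi_-$. The claim follows from Step 1.

\smallskip\emph{Step 4: $[g_+,\xi]\approx0$.} By Lemma \ref{rel}(c),
\[
[B,g_\pm]=\mp is\,(2g_\pm-na_n\Phi_\pm^*-n\Phi_\pm a_n^*).
\]
Lemma \ref{rel}(a) and Step 1 show that $a_n\Phi_\pm^*\xi$ and $\Phi_\pm a_n^*\xi$ are both $\approx a_na_n^*\xi\approx\xi$. Consequently
\[
[g,B]\xi\approx2is\,\zeta,\qquad\text{where }\zeta=(g_+-g_-)\xi .
\]
By Steps 2 and 3,
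\[
[g,\zeta]=-2[g_+,g_-]\xi+(g_+-g_-)[g,\xi]\approx0 .
\]
So (\ref{rule}), with $K=g$, gives $2is\|\zeta\|_2^2\approx\ip\zeta{[g,B]\xi}\approx0$. It follows that
\[
2[g_+,\xi]=[g,\xi]+\zeta-\zeta^*\approx0 .
\]

\smallskip\emph{Step 5: $a_x\xi\approx0$.} Fix $x$, and put $\Phi_L=\sum_{y\le x}\phi_y^+$, $\Phi_R=\Phi_+-\Phi_L$ and $N_L=\sum_{y\le x}p_y$. By Lemma \ref{rel}(a),
\[
[g_+,N_L]=\Phi_L\Phi_R^*-\Phi_R\Phi_L^*=q^{-2}\Phi_R^*\Phi_L-q^2\Phi_L^*\Phi_R .
\]
By Step 1, $\Phi_R\xi\approx-\Phi_L\xi$. Using (\ref{rule}) with $K=g_+$, we obtain
\[
0\approx\ip\xi{[g_+,N_L]\xi}\approx(q^2-q^{-2})\|\Phi_L\xi\|_2^2 .
\]
Thus $\Phi_L\xi\approx0$ uniformly in $x$. Taking the difference for consecutive values of $x$ gives $\phi_x^+\xi\approx0$, and hence $a_x\xi\approx0$.

\medskip\noindent\emph{Case 2: $|\Delta|=1$.} Conjugation by $z_2z_4\cdots$ replaces $\Delta$ by $-\Delta$ up to the overall sign of $H$, so we may take $\Delta=1$. Then $\Pi_x=1-h_x$ is the swap of the spins $x$ and $x+1$. We have
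\[
\Pi_1(a_2-a_1)\xi=[H,a_1]\xi=[H,a_1\xi]-a_1[H,\xi]\approx0 .
\]
So $a_2\xi\approx0$, and therefore $u_1\xi\approx0$ and $h_1\xi\approx0$.

We now apply Lemma \ref{sos}. From $\ip\xi{[H,Q]\xi}\approx0$ we get $u_{n-1}\xi\approx0$, and so $h_{n-1}\xi\approx0$. Hence $[H,Q\xi]\approx0$, and (\ref{rule}) gives
\[
\|Q\xi\|_2^2=\ip{Q\xi}{[H,B]\xi}\approx0 .
\]
Since $Q^*=-Q$, this implies $\ip\xi{[B,Q]\xi}\approx0$. Every term $A$ on the right of (\ref{sosid}) now satisfies $\ip\xi{A\xi}\approx0$. Thus $\sum_x\|u_x\xi-u_{x+1}\xi\|_2^2\approx0$. By the triangle inequality $u_x\xi\approx0$, and so $h_x\xi\approx0$, uniformly in $x$. Finally,
\[
\|a_{x+1}\xi\|_2=\|a_x\Pi_x\xi\|_2\le\|a_x\xi\|_2+\|h_x\xi\|_2,
\]
and summing these inequalities completes this case.

\medskip\noindent\emph{Case 3: $\Delta=0$.} Use the Jordan--Wigner modes
\[
b_k=\sum_xv_k(x)\,z_1\cdots z_{x-1}a_x,\qquad v_k(x)=\sqrt{\tfrac2{n+1}}\,\sin\tfrac{\pi kx}{n+1},\qquad1\le k\le n .
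\]
They satisfy $N=\sum_kb_k^*b_k$ and $[H,b_k]=\lambda_kb_k$, where $\lambda_k=2\cos\frac{\pi k}{n+1}$. So $[H,b_k\xi]\approx\lambda_kb_k\xi$. The $\lambda_k$ are separated by at least $cn^{-2}$, which gives $\ip{b_k\xi}{b_l\xi}\approx0$ for $k\ne l$. Therefore $0\approx\|a_1\xi\|_2^2\approx\sum_kv_k(1)^2\|b_k\xi\|_2^2$. Since $v_k(1)^2\ge cn^{-3}$, we conclude that $\tr(N\xi^2)\approx0$.
\end{proof}

\section{Cooling and control in polynomial time}\label{spoly}

Let $\rho_\eta=\diag(1,\eta^2)/(1+\eta^2)$, and let $\EE\rho=\rho_\eta\otimes\tr_1\rho$ be the channel that resets spin $1$ to this state. Resetting at rate one has the generator
\[
\LL\rho=-i[H,\rho]+\EE\rho-\rho .
\]
The state $\rho_\infty=\rho_\eta^{\otimes n}$ is a function of $N$, so it is stationary.

\begin{thm}\label{cool}
Let $|\Delta|\le1$. There is $C_0=C_0(\Delta)$ such that, for $0<\eta\le n^{-C_0}$, every density matrix $\rho$ and every $t\ge0$,
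\[
\|e^{t\LL}\rho-\rho_\infty\|_1\le2^{\,2-\eta^{17}t}.
\]
\end{thm}

\begin{proof}
Put $\rho(t)=e^{t\LL}\rho$, $T=\eta^{-17}$ and $\bar\rho=\frac1T\int_0^T\rho(t)\,dt$. We first show that $\tr(N\bar\rho)\le1/100$. The generator $\LL$ commutes with conjugation by $e^{i\alpha N}$, so for this purpose we may assume $[N,\rho]=0$. By continuity we may also assume $\rho>0$, and then $\rho(t)>0$ for all $t$.

The relative entropy $D(\rho)=\tr\rho(\log\rho-\log\rho_\infty)$ lies between $0$ and $n\log(2/\eta^2)$. It is convex, and it is invariant under the evolution generated by $H$. Hence, along the trajectory,
\[
-\frac d{dt}D(\rho)\ge D(\rho)-D(\EE\rho)=\tr\rho(\log\rho-\log\EE\rho)\ge\tfrac12\|\rho-\EE\rho\|_1^2 .
\]
The equality holds because $\log\EE\rho-\log\rho_\infty$ does not act on spin $1$, and the last step is Pinsker's inequality. Integrating, we find
\[
\|\bar\rho-\EE\bar\rho\|_1\le\beta:=\big(2n\log(2/\eta^2)/T\big)^{1/2}.
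\]
We also have $\|\LL\bar\rho\|_1\le2/T$. So $\xi=(\EE\bar\rho)^{1/2}$ satisfies $\|[H,\xi^2]\|_1\le Cn\beta$.

The Powers--St\o rmer inequality \cite{PSt} states that $\|A-A'\|_2^2\le\|A^2-A'^2\|_1$ for positive semidefinite $A,A'$. Apply it to $\xi$ and $e^{i\tau H}\xi e^{-i\tau H}$ with $\tau=1/(4n)$. Since $|e^{i\theta}-1|\ge|\theta|/2$ for $|\theta|\le1$, computing in an eigenbasis of $H$ gives
\[
\tfrac14\tau^2\|[H,\xi]\|_2^2\le\|e^{i\tau H}\xi e^{-i\tau H}-\xi\|_2^2\le\tau\|[H,\xi^2]\|_1 .
\]
Thus $\|[H,\xi]\|_2^2\le Cn^2\beta\le\eta^8$ if $C_0$ is large, and $\xi$ is $\eta$-stationary. By Proposition \ref{rigid},
\[
\tr(N\bar\rho)\le n^C\eta^c+n\beta\le1/100,
\]
again if $C_0$ is large.

Now let $\rho$ be any density matrix. For some $t\le T$ we have $\tr(N\rho(t))\le1/100$, and then $\|\rho(t)-\Omega\Omega^*\|_1\le1/5$. Also $\|\rho_\infty-\Omega\Omega^*\|_1\le2n\eta^2\le1/5$. The distance to $\rho_\infty$ does not increase with time, so $\|\rho(T)-\rho_\infty\|_1\le1/2$. A traceless Hermitian $A$ is $\frac12\|A\|_1$ times a difference of two density matrices. Therefore $\|e^{T\LL}A\|_1\le\frac12\|A\|_1$, and the theorem follows by iteration.
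\end{proof}

The passage from cooling to control is the download and upload scheme of \cite{BG}. We decode by simulating the cooling in reverse, which keeps the number of gates polynomial.

\begin{thm}\label{poly}
Let $H$ be given by (\ref{xyz}), where $J\ne0$ and $\max_j|J_j|$ is attained at least twice. There is $C=C(J)$ such that
\[
T_n(\varepsilon)\le(n/\varepsilon)^C\qquad\text{for all $n\ge3$ and $0<\varepsilon\le1$.}
\]
The protocol for a target $W$ applies $W$ once to $n$ qubits of the memory. Its other operations on spin $1$ and the memory, including the preparation of $\chi$, do not depend on $W$. They consist of at most $(n/\varepsilon)^C$ gates, each on at most three qubits.
\end{thm}

\begin{proof}
We may assume (\ref{xxz}) with $|\Delta|\le1$. Take $\eta=\varepsilon n^{-C_1}$ with $C_1\ge C_0$ large, and put $\tau=\eta^{20}$ and $k=\lceil\eta^{-38}\rceil$. Let $\mathcal M$ consist of $k$ triples of qubits, each in the state
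\[
\big(\sqrt{1-\tau}\,\ket0+\sqrt\tau\,\ket1\big)\otimes\frac{\ket{00}+\eta\ket{11}}{\sqrt{1+\eta^2}},
\]
and let $\chi_0$ be the product of these states. Let $F_j$ swap spin $1$ with the second qubit of the $j$th triple, conditionally on the first qubit of that triple. Put
\[
U=F_ke^{-i\tau H}\cdots F_1e^{-i\tau H}.
\]
On the chain, each step acts as conjugation by $e^{-i\tau H}$ followed by $(1-\tau)\mathrm{id}+\tau\EE$. On any density matrix this differs from $e^{\tau\LL}$ by at most $Cn^2\tau^2$ in trace norm. By Theorem \ref{cool}, the probability that the chain does not end in $\Omega$ is at most
\[
Cn^2k\tau^2+2^{2-1/\eta}+n\eta^2\le(\varepsilon/5)^2 .
\]
So the linear map $V\psi=(\Omega^*\otimes1)U(\psi\otimes\chi_0)$ satisfies
\begin{equation}\label{down}
\|U(\psi\otimes\chi_0)-\Omega\otimes V\psi\|\le\varepsilon/5\qquad\text{for all unit vectors }\psi .
\end{equation}
Since $H$, $F_j$, $\chi_0$ and $\Omega$ are real, (\ref{down}) also holds for the complex conjugates $\bar U$ and $\bar V$. Moreover, $\bar U^{-1}=e^{-i\tau H}F_1\cdots e^{-i\tau H}F_k$ is again of the form (\ref{protocol}).

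Add to the memory a register of $n$ qubits in the state $\Omega$. Let $U'$ denote $U$ acting on this register and $\mathcal M$, so that $U'$ is an operation inside the memory. List the factors in the order chain, $\mathcal M$, register, and apply
\begin{align*}
\psi\otimes\chi_0\otimes\Omega
&\ \xrightarrow{\ U\ }\ \Omega\otimes V\psi\otimes\Omega
\ \xrightarrow{\ U'^{-1}\ }\ \Omega\otimes\chi_0\otimes\psi
\ \xrightarrow{\ W\ }\ \Omega\otimes\chi_0\otimes W\psi\\
&\ \xrightarrow{\ \bar U'\ }\ \Omega\otimes\bar VW\psi\otimes\Omega
\ \xrightarrow{\ \bar U^{-1}\ }\ W\psi\otimes\chi_0\otimes\Omega .
\end{align*}
The third arrow is exact, and by (\ref{down}) each of the others has error at most $\varepsilon/5$. The duration is $2k\tau\le(n/\varepsilon)^C$. Finally, replace the $2k$ evolutions $e^{i\tau H}$ on the register by Trotter products \cite{Lloyd}. A total error of $\varepsilon/5$ requires only $(n/\varepsilon)^C$ two-qubit gates.
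\end{proof}

\section{Edge modes and exponential control time}\label{sexp}

In the three lemmas of this section $H=\sum_xh_x$ is given by (\ref{xyz}), with
\begin{equation}\label{norm}
0\le J_1,J_2<J_3=1,\qquad J_1+J_2>0 .
\end{equation}
The letters $(j,k,l)$ denote a permutation of $(1,2,3)$, and $\epsilon_{jkl}$ denotes its sign. We construct the zero mode of \cite{Fendley} from Baxter's eight-vertex matrix \cite{Baxter} at a special point. Related constructions from transfer matrices appear in \cite{VYPM,GE}.

Adjoin an auxiliary spin $0$. For $j=1,2$ put $C_j=\sqrt{(1+J_j)/2}$ and $S_j=\sqrt{(1-J_j)/2}$, and define the unitaries
\[
R_x=(C_1+iS_1\sigma_0^1\sigma_x^1)(C_2+iS_2\sigma_0^2\sigma_x^2),\qquad\TT=R_n\cdots R_1 .
\]

\begin{lem}\label{inter}
Let $\nu=-4C_1S_1C_2S_2$. Then $\TT^*(H-\nu\sigma_0^3\sigma_n^3)\TT=H-\nu\sigma_0^3\sigma_1^3$.
\end{lem}

\begin{proof}
Put $\tilde R_x=\nu\sigma_0^3\sigma_x^3R_x=\nu R_x\sigma_0^3\sigma_x^3$. By telescoping, it suffices to prove Sutherland's relation \cite{Suth}
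\begin{equation}\label{suth2}
[h_x,R_{x+1}R_x]=\tilde R_{x+1}R_x-R_{x+1}\tilde R_x .
\end{equation}
With $\sigma^0=1$, we have $R_x=\sum_{\mu=0}^3w_\mu\sigma_0^\mu\sigma_x^\mu$ and $\tilde R_x=\sum_{\mu=0}^3\tilde w_\mu\sigma_0^\mu\sigma_x^\mu$, where
\[
w=(C_1C_2,\ iS_1C_2,\ iC_1S_2,\ S_1S_2),\qquad\tilde w=\nu\,(w_3,\,-w_2,\,-w_1,\,w_0).
\]
Expand both sides of (\ref{suth2}) in the operators $E_{\mu\mu'}=\sigma_0^\mu\sigma_0^{\mu'}\sigma_{x+1}^\mu\sigma_x^{\mu'}$. They satisfy $[h_x,E_{\mu\mu}]=0$ and
\begin{gather*}
[h_x,E_{j0}]=2J_kE_{lk}+2J_lE_{kl},\qquad[h_x,E_{0j}]=-2J_kE_{kl}-2J_lE_{lk},\\
[h_x,E_{kl}]=2J_lE_{j0}-2J_kE_{0j}.
\end{gather*}
So (\ref{suth2}) amounts to the six equations
\[
\tilde w_jw_0-w_j\tilde w_0=2(J_k+J_l)w_kw_l,\qquad\tilde w_kw_l-w_k\tilde w_l=2(J_l-J_k)w_0w_j .
\]
For $j=3$ they follow from $\nu=4w_1w_2=-4w_0w_3$, $w_0^2-w_3^2=\frac12(J_1+J_2)$ and $w_1^2-w_2^2=\frac12(J_1-J_2)$. For $(j,k,l)=(1,2,3)$ all four expressions equal $4iC_1S_1C_2^2S_2^2$. For $(j,k,l)=(2,1,3)$ they all equal $4iC_2S_2C_1^2S_1^2$.
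\end{proof}

The observable $\TT^*\sigma_0^3\TT$ is therefore conserved by $H-\nu\sigma_0^3\sigma_1^3$. We must show that it hardly acts on the spins $0$ and $1$. This will follow from the decay of a product of matrices. Estimating the factors one at a time is not enough near the threshold, so we place them in an analytic family and use the maximum principle.

For $\lambda\in\C\setminus\{0\}$ choose numbers $r_l$ with $r_l^2=\lambda-J_l^2$. Let $G_x(\lambda)$ be the $3\times3$ block matrix with entries
\[
(G_x)_{jj}=\lambda^{-1}J_kJ_l,\qquad(G_x)_{kj}=\lambda^{-1}\epsilon_{jkl}\sqrt{J_jJ_k}\;r_l\,\sigma_x^l ,
\]
and let $F_k(\lambda)=(G_2G_3\cdots G_n)_{k3}$. This is an operator on the spins $2,\dots,n$.

\begin{lem}\label{decay}
For $k=1,2,3$ we have $\|F_k(1)\|\le e^{-c(n-1)}$.
\end{lem}

\begin{proof}
Changing the sign of $r_l$ has the effect of replacing $\sigma^l$ by $-\sigma^l$ at every vertex. Up to a unitary conjugation this is transposition, which preserves the norm. So $\|F_k(\lambda)\|$ does not depend on the choice of the roots, and it is continuous on $\C\setminus\{0\}$. Away from the points $J_l^2$ it is locally the norm of a holomorphic matrix function. Isolated points are removable for subharmonic functions that are bounded above. Hence $\log\|F_k\|$ is subharmonic on $\C\setminus\{0\}$, or identically $-\infty$.

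We next find a curve on which $\|F_k\|\le1$. Put
\[
e_1=J_1^2+J_2^2+J_3^2,\qquad e_2=J_1^2J_2^2+J_2^2J_3^2+J_1^2J_3^2,\qquad d=J_1J_2J_3,
\]
and for real $m$ let
\[
Q_m(\lambda)=\lambda^2-(e_1-m^2)\lambda+e_2-2md .
\]
Expansion shows that
\begin{equation}\label{Qid}
Q_m(J_j^2)=(J_kJ_l-mJ_j)^2,\qquad\prod_{j=1}^3(\lambda-J_j^2)+(d-m\lambda)^2=\lambda Q_m(\lambda),
\end{equation}
and that the discriminant of $Q_m$ is
\[
(m+J_1+J_2+J_3)(m-J_1-J_2+J_3)(m-J_1+J_2-J_3)(m+J_1-J_2-J_3).
\]
Let $I=[-J_1-J_2-1,\ J_1+J_2-1]$. By (\ref{norm}) the discriminant is negative in the interior of $I$ and zero at its endpoints. The double roots at the endpoints are
\[
-(J_1+J_2+J_1J_2)<0\qquad\text{and}\qquad1-(1-J_1)(1-J_2)\in(0,1).
\]
Thus the roots of $Q_m$, $m\in I$, form a closed curve $\Gamma$. It consists of an arc in the upper half plane that joins these two points, together with its mirror image. The curve winds once around $0$, and it does not meet $[1,\infty)$.

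Let $\lambda\in\Gamma$ be a root of $Q_m$. The numbers $J_kJ_l-mJ_j$ do not increase with $m$. At the right endpoint of $I$ they equal $(1-J_1)(J_1+J_2)$, $(1-J_2)(J_1+J_2)$ and $(1-J_1)(1-J_2)$, so they are positive on $I$. Since $Q_m(J_j^2)=|\lambda-J_j^2|^2$, the identities (\ref{Qid}) give
\begin{equation}\label{roots}
|r_j|^2=J_kJ_l-mJ_j>0,\qquad r_1r_2r_3=i(d-m\lambda),
\end{equation}
the second for a suitable choice of the roots. We claim that with this choice $G_x(\lambda)$ is unitary.

Conjugation by $\diag(\sigma_x^1,\sigma_x^2,\sigma_x^3)$ turns $\lambda G_x$ into the scalar symmetric matrix with $(j,j)$ entry $J_kJ_l$ and $(j,k)$ entry $i\sqrt{J_jJ_k}\,r_l$. By (\ref{roots}), its row $j$ has squared length
\[
J_k^2J_l^2+J_jJ_k|r_l|^2+J_jJ_l|r_k|^2=e_2-2md=|\lambda|^2 .
\]
The product of row $j$ with the conjugate of row $k$ is $J_l\sqrt{J_jJ_k}\,\delta$, where $\delta=r_k\bar r_j-i(J_k\bar r_l-J_jr_l)$. Using (\ref{roots}) again,
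\begin{align*}
-i\,r_j^2r_l\,\delta&=(d-m\lambda)(J_kJ_l-mJ_j)-\big(J_k(J_jJ_k-mJ_l)-J_j(\lambda-J_l^2)\big)(\lambda-J_j^2)\\
&=J_jQ_m(\lambda)=0 .
\end{align*}
This proves the claim. Hence on $\Gamma$ the operator $F_k$ is a block of a unitary matrix, and $\|F_k\|\le1$.

Since $\|G_x(\lambda)\|\to0$ as $\lambda\to\infty$, we can fix $R>1$, independent of $n$, such that $\Gamma$ lies in the disc $|\lambda|<R$ and $\|G_x\|\le e^{-1}$ on its boundary. Let $\mathcal D$ be the component of $\{|\lambda|<R\}\setminus\Gamma$ that contains $[1,R)$. Its closure does not contain $0$. The function $\log\|F_k\|$ is at most $0$ on $\Gamma$ and at most $-(n-1)$ on the circle $|\lambda|=R$. By the maximum principle (in the form of the two-constant theorem \cite{Ransford}),
\[
\log\|F_k(1)\|\le-c(n-1),
\]
where $c>0$ is the harmonic measure of that circle in $\mathcal D$ seen from the point $1$.
\end{proof}

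Let $W_{\rm flip}=\sigma_1^1\sigma_2^1\cdots\sigma_n^1$.

\begin{lem}\label{mode}
There is a Hermitian operator $O$ on the spins $2,\dots,n$ that anticommutes with $W_{\rm flip}$ and satisfies
\[
\|O\|\ge1-Ce^{-cn},\qquad\|[H,O]\|\le Cne^{-cn}.
\]
\end{lem}

\begin{proof}
Take $\lambda=1$ and $r_l=\sqrt{1-J_l^2}$, so that $r_3=0$. Direct multiplication gives
\begin{align*}
R_x^*\sigma_0^1R_x&=J_2\sigma_0^1-r_2\sigma_0^3\sigma_x^2,\qquad\quad R_x^*\sigma_0^2R_x=J_1\sigma_0^2+r_1\sigma_0^3\sigma_x^1,\\
R_x^*\sigma_0^3R_x&=J_1J_2\sigma_0^3+J_1r_2\sigma_0^1\sigma_x^2-J_2r_1\sigma_0^2\sigma_x^1+r_1r_2\sigma_x^3 .
\end{align*}
In terms of $\tau^j=\sqrt{J_j}\,\sigma_0^j$, this says that $R_x^*\tau^jR_x$ equals $\sum_{k=1}^3\tau^k\,G_x(1)_{kj}$ plus an operator on spin $x$ alone. Conjugating successively by $R_n,\dots,R_2$, we obtain
\[
(R_n\cdots R_2)^*\sigma_0^3(R_n\cdots R_2)=O+F,\qquad F=\sum_{k=1}^3\tau^kF_k(1),
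\]
where $O$ acts only on the spins $2,\dots,n$. By Lemma \ref{decay}, $\|F\|\le Ce^{-cn}$. The left side is unitary, so $\|O\|\ge1-\|F\|$.

The left side is also Hermitian, and it anticommutes with $\sigma_0^1W_{\rm flip}$, because that operator commutes with every $R_x$. Since $O$ is its normalized partial trace over spin $0$, it follows that $O$ is Hermitian and anticommutes with $W_{\rm flip}$.

Finally, let $H'=H-\nu\sigma_0^3\sigma_1^3$. By Lemma \ref{inter}, $H'$ commutes with $\TT^*\sigma_0^3\TT=O+R_1^*FR_1$. Therefore $[H,O]=[H',O]=-[H',R_1^*FR_1]$, which has norm at most $Cne^{-cn}$.
\end{proof}

The last step is the argument by which an approximate symmetry gives a speed limit \cite{BBZ,WB}.

\begin{thm}\label{expo}
Let $H$ be given by (\ref{xyz}), with the axes labeled so that $|J_3|$ is largest, and suppose that $|J_3|>\max(|J_1|,|J_2|)$. There is $c=c(J)>0$ such that, for all sufficiently large $n$, every protocol that implements $W_{\rm flip}$ with error at most $1$ has duration at least $e^{cn}$.
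\end{thm}

\begin{proof}
The conclusion of Lemma \ref{mode} is unaffected by multiplying $H$ by a nonzero real number, or by conjugating with a Pauli matrix at the even vertices. So it holds whenever $(J_1,J_2)\ne(0,0)$. If $J_1=J_2=0$, it holds with $O=\sigma_n^3$.

Let $U$ be a protocol of duration $t$. The $V_j$ in (\ref{protocol}) commute with $O$, so $\|[U,O]\|\le t\|[H,O]\|$. The spectrum of $O$ is symmetric, so there is a unit vector $\psi$ with $O\psi=\|O\|\psi$. Then $\psi'=W_{\rm flip}\psi$ satisfies $O\psi'=-\|O\|\psi'$. If the error is at most $1$, then $|\ip{\psi'\otimes\chi}{U(\psi\otimes\chi)}|\ge1/2$. Hence
\[
t\,\|[H,O]\|\ge|\ip{\psi'\otimes\chi}{[U,O](\psi\otimes\chi)}|\ge\|O\|,
\]
and the theorem follows from Lemma \ref{mode}.
\end{proof}

The inequality $\|[U,O]\|\le t\|[H,O]\|$ remains true if a time dependent Hamiltonian on spin $1$ and the memory is added to $H$. So the theorem also covers continuous control fields of any strength.

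\section{Linear and quantum efficiency}\label{slin}

Consider the XXZ chain (\ref{xxz}) with any $\Delta\in\R$. On the states with one excitation, $H$ acts as
\[
A=\Delta D_G-A_G,
\]
where $A_G$ and $D_G$ are the adjacency and degree matrices of the path $G$. Since $\{1\}$ is a zero forcing set, the linear system $\dot\bv=A\bv+\be_1u$ satisfies the Kalman condition for every $\Delta$ \cite{BDHSY}. By Eising's formula \cite{Eising}, its distance $d_n$ to the set of uncontrollable systems is given by
\[
d_n^2=\min\big\{\|(A-\lambda)\bv\|^2+|v_1|^2\ :\ \lambda\in\C,\ \bv\in\C^n,\ \|\bv\|=1\big\}.
\]

\begin{cor}\label{equiv}
Fix $\Delta\in\R$ and $0<\varepsilon\le1$. For the chains (\ref{xxz}) the following are equivalent:
\begin{enumerate}
\item[(i)] $1/d_n$ is bounded by a polynomial in $n$;
\item[(ii)] $T_n(\varepsilon)$ is bounded by a polynomial in $n$;
\item[(iii)] $|\Delta|\le1$.
\end{enumerate}
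When they fail, both $1/d_n$ and $T_n(\varepsilon)$ grow at least exponentially.
\end{cor}

\begin{proof}
Theorems \ref{poly} and \ref{expo} give the statements about $T_n$.

If $|\Delta|>1$, take $v_x=\Delta^{x-n}$ and $\lambda=\Delta-1/\Delta$. Then $(A-\lambda)\bv=-\lambda v_1\be_1$ and $\|\bv\|\ge1$, so $d_n\le C|\Delta|^{-n}$.

If $|\Delta|\le1$, the spectrum of $A-2\Delta$ lies in $[-2,2]$ by Gershgorin's theorem. For a minimizing pair $(\lambda,\bv)$ we have $\lambda=\bv^*A\bv$, so $2\Delta-\lambda\in[-2,2]$. Put ${\bf y}=(A-\lambda)\bv$. Then $|v_1|+|v_2|\le Cd_n$, and
\[
v_{x+1}=(2\Delta-\lambda)v_x-v_{x-1}-y_x\qquad(1<x<n).
\]
The fundamental solutions of this recurrence are Chebyshev polynomials of the second kind evaluated in $[-1,1]$, so they are at most $n$ in modulus. Thus $|v_x|\le Cn^{3/2}d_n$ for all $x$, and $d_n\ge cn^{-2}$.
\end{proof}

\begin{ex}{\rm
Compare $J=(1,1,1)$ with $J=(1,1,1+\delta)$ for a fixed $\delta>0$. The graph and the zero forcing set are the same. Both chains satisfy the Lie algebra rank condition for every $n$, and both linear systems satisfy the Kalman condition. Nevertheless the first control time is polynomial and the second is at least exponential, however small $\delta$ is.}
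\end{ex}

\section{Conclusion}\label{send}

We have classified the uniform XYZ chains that can be controlled in polynomial time through one end spin and a quantum memory. They are those in which no single coupling dominates the other two. In every other case an observable at the far end is conserved for an exponentially long time, whatever the controller does. For XXZ chains the same boundary is detected by the distance to uncontrollability of a linear system of dimension $n$.

Several questions remain. We have not tried to optimize the exponent in Theorem \ref{poly}. For $0<|\Delta|<1$ our proof needs $\eta>0$, and it does not show that cooling with $\eta=0$ is efficient. We do not know which unitaries of these chains can be reached in polynomial time without a memory. Finally, Corollary \ref{equiv} was obtained by determining both sides, using identities that are special to these chains. It would be interesting to know for which other networks with a zero forcing set the linear system predicts the efficiency of many-body control.

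\end{document}
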